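# Kolmogorov-Arnold Networks of Any Width and Depth: Exact Minimax Rates for the Group Lasso Sieve

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the minimax rate for Kolmogorov-Arnold networks (KANs) under a Group Lasso constraint, with no restriction on the architecture. Suppose the order-$s$ Sobolev norms of the edge functions have a bounded sum, and the weights of the $d$ covariates lie in an $\ell_q$ ball with $0\le q<1$. A B-spline sieve extremum estimator then has mean squared error of order $n^{-2s/(2s+1)}+(\log d/n)^{1-q/2}$, uniformly over all widths, depths and skip connections. This is the minimax rate for additive models, so composition costs only a constant factor. The bound holds for independent and uniformly mixing data under any covariate distribution, and a blocked version covers $\beta$-mixing data. It sharpens the $o_P(n^{-1/4})$ rate of Abdurahman (2026) and removes the assumption that few edges are active. The result fails, even with two covariates, if the edge norms are summed to any power greater than one.

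**Keywords:** Group Lasso, Kolmogorov-Arnold networks, metric entropy, minimax rates, sieve estimation, time series.
**JEL classification:** C14, C32, C45.

## 1 Introduction

A Kolmogorov-Arnold network (Liu et al., 2024) carries a learned univariate function on each edge and adds the incoming values at each node. It can therefore model interactions among many covariates while every unknown function stays one-dimensional. Abdurahman (2026) places B-spline KANs with Group Lasso regularization in the sieve framework of Chen and Shen (1998). The main result of that paper is an $L_2$ rate of $o_P(n^{-1/4})$ for mixing data with polynomially many covariates. Its target is a two-layer network with $O(\log n)$ hidden nodes, each reading few covariates, and its entropy bound counts active edges.

We show that neither the sparse architecture nor the count is needed. When each edge is measured in a Sobolev norm, a bound on the sum of these norms controls every hidden part of the network. With approximately sparse covariate weights, the mean squared error is of order

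$$
\delta_n^2:=n^{-2s/(2s+1)}+\Big(\frac{\log(ed)}{n}\Big)^{1-q/2}. \tag{1}
$$

This rate is minimax, with no extra logarithmic factor. The target may have any number of nodes and layers, every edge may be active, and for $q>0$ every covariate may be relevant. The sieve needs no upper limit on its size or grid resolution. For example, with cubic splines ($s=3$), polynomial $d$ and $q<2/7$, the $L_2$ error is $O_P(n^{-3/7})$.

Pruning alone does not explain (1). It needs about $1/\epsilon$ nodes to guarantee accuracy $\epsilon$, whereas for fixed $d$ the rate (1) calls for a description of the whole network in about $\epsilon^{-1/s}$ bits. Our argument starts from the fact that a node with small incoming weight has a short range, on which its outgoing edges are nearly polynomials. The Taylor remainders turn out to be just summable. The polynomial parts are too numerous to encode separately, but they are powers of elements of one convex set and can be encoded jointly.

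### 1.1 Related Literature

For a fixed compositional architecture, Horowitz and Mammen (2007) obtain the univariate rate by penalized least squares. Liu, Chatzi and Lai (2025) prove the bound $(\log n/n)^{2s/(2s+1)}$ for two-layer spline KANs with i.i.d. data. Their constant depends on the numbers of nodes and covariates. Schmidt-Hieber (2020) and Huang et al. (2026) fit ReLU networks to targets with a fixed composition graph.

Bounds based on norms avoid most or all dependence on size. See Golowich et al. (2018), Barron and Klusowski (2018) and, for KANs, Zhang and Zhou (2024). They give squared errors of order $n^{-1/2}$ at best. Faster width-free rates are known for shallow ReLU networks, with a dimension-dependent exponent (Yang and Zhou, 2023). Closest in spirit is Zhang and Wang (2022), where weight decay on parallel subnetworks leads to an $\ell_p$ hull with $p<1$. Such hulls also appear below, but our nodes may feed one another arbitrarily.

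Yuan and Zhou (2016) show that (1) is the minimax rate for additive models, under i.i.d. Gaussian errors and a norm-equivalence condition on the design. Their model is the depth-one case of ours. To our knowledge, this rate has not previously been obtained for KANs of unrestricted architecture. Group penalties that measure smoothness are used by Meier et al. (2009), and Bagrow (2026) studies curvature penalties on KAN edges. Our treatment of dependence uses standard tools; see Deb and Mukherjee (2024) and Ziemann et al. (2024) for refinements.

The proofs borrow Maurey's sampling argument (Pisier, 1981), randomization across accuracy levels (Rhee and Glynn, 2015), approximation from a finite library of subspaces (Temlyakov, 1998), sparse products (Smolyak, 1963), and chaining with truncation (Ossiander, 1987).

Section 2 sets up the model and the estimator. Section 3 gives the upper bounds, Section 4 the lower bounds, and Section 5 concludes. All proofs are in the Appendix.

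## 2 Sieve Kolmogorov-Arnold Networks

We observe a strictly stationary sequence $Z_t=(Y_t,X_t)$, $t\le n$. The covariate vector $X_t\in[0,1]^d$ has an arbitrary law $\mu$, and $\|\cdot\|$ is the $L_2(\mu)$ norm. Fix an integer $s\ge2$, and for $\phi\in W_2^s(\mathbb R)$ put $|\phi|_s^2=\sum_{k=0}^s\int(\phi^{(k)})^2$. Since $\|g\|_\infty^2\le\|g\|_2\|g'\|_2$, we have $\|\phi^{(k)}\|_\infty\le|\phi|_s$ for $k<s$. In particular, $|\phi|_s$ bounds both $\phi$ and its Lipschitz constant.

**Definition 1 (Group Lasso Ball):** A KAN with $N$ nodes computes

$$
u_i(x)=\sum_{j=1}^d\psi_{ij}(x_j)+\sum_{h<i}\phi_{ih}(u_h(x)),\qquad i=1,\dots,N,
$$

and outputs $u_N$. Write $h\to i$ if $\phi_{ih}\neq0$. The depth is the largest number of nodes on a directed path. The Group Lasso norm and the weight of covariate $j$ are

$$
R=\sum_{i,j}|\psi_{ij}|_s+\sum_{i,h}|\phi_{ih}|_s,\qquad a_j=\sum_i|\psi_{ij}|_s .
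$$

For $\Delta\ge1$, $q\in[0,1]$ and $L\in\{1,2,\dots,\infty\}$, the class $\mathcal F_{q,L}(\Delta)$ consists of the outputs of all KANs, with any $N$, that have depth at most $L$ and satisfy

$$
R\le\Delta,\qquad \sum_{j=1}^d a_j^q\le\Delta\qquad(0^0=0). \tag{2}
$$

The choice $L=\infty$ leaves the architecture unrestricted. If $d\le\Delta$ and $q=0$, the second constraint is vacuous and only the Group Lasso remains. A depth-$L$ network with identity shortcuts fits Definition 1 after each edge is copied at most $L$ times.

### 2.1 KAN Sieve Extremum Estimator

Given a criterion $\ell$, let $\mathcal L_n(\theta)=n^{-1}\sum_t\ell(Z_t,\theta(X_t))$. The estimator is any measurable $\hat\theta_n$ in the sieve $\mathcal K_n$ of Section 2.2 with

$$
\mathcal L_n(\hat\theta_n)\ge\sup_{\theta\in\mathcal K_n}\mathcal L_n(\theta)-\delta_n^2. \tag{3}
$$

The following targets are covered.

**Example 1 (Sparse Compositional Targets):** Abdurahman (2026) considers $\sum_{i\le s_0}\Phi_i(\sum_{j\in\mathcal J_i}\phi_{ij}(x_j))$ with uniformly bounded Sobolev norms. After the edge functions are extended to $\mathbb R$, this target lies in $\mathcal F_{0,2}(\Delta)$ with $\Delta=O(s_0\max_i|\mathcal J_i|)$.

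**Example 2 (Dense Targets):** Let $q>0$, and give the nodes distinct ranks $k_i\in\mathbb N$ in any order. Allow every edge, with $|\phi_{ih}|_s\le(k_ik_h)^{-1.01}$ and $|\psi_{ij}|_s\le k_i^{-1.01}j^{-2/q}$. Then (2) holds with one $\Delta$ for all $N$ and $d$.

### 2.2 Sieve KAN Architecture

Let $\bar\Delta=c_s\Delta$, where $c_s\ge1$ depends only on $s$ and is fixed in the proof of Theorem 1. The sieve $\mathcal K_n$ consists of the outputs of KANs that have depth at most $L$, have at most $N_n+1$ nodes, and satisfy (2) with $\bar\Delta$ in place of $\Delta$. Each edge is a combination of the degree-$s$ B-splines with knots in $G_n^{-1}\mathbb Z$ and support in $[-\Delta-s-2,\Delta+s+2]$.

An edge with coefficient vector $\boldsymbol c$ has norm $(\boldsymbol c'\Omega\boldsymbol c)^{1/2}$, where $\Omega$ is the Sobolev Gram matrix of the B-splines. Thus $R$ is an ordinary Group Lasso norm after a linear change of coordinates. This weighting and the constraint on the $a_j$ are the main differences from the regularization in Abdurahman (2026).

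### 2.3 Key Parameters and Model Assumptions

The size parameters are any integers with

$$
N_n\ge n^{1/2},\qquad G_n\ge n^{1/(2s-1)}. \tag{4}
$$

**K.1(a):** The data are i.i.d. or $m$-dependent, or

**K.1(b):** they are $\beta$-mixing with coefficients $\beta(j)$, or

**K.1(c):** they are uniformly mixing with $\sum_j\varphi(j)^{1/2}<\infty$, and $U\le\Lambda$ in K.2(a).

**K.2(a):** For $|u|,|u'|\le\bar\Delta$, $|\ell(z,u)-\ell(z,u')|\le U(z)|u-u'|$, where $E[e^{U(Z_t)/\Lambda}\mid X_t]\le2$ and $\Lambda\ge1$.

**K.2(b):** For $\theta\in\mathcal K_n$, $\ \Lambda^{-1}\|\theta-\theta_0\|^2\le E[\mathcal L_n(\theta_0)-\mathcal L_n(\theta)]\le\Lambda\|\theta-\theta_0\|^2$.

**K.3:** $\theta_0\in\mathcal F_{q,L}(\Delta)$ with $0\le q<1$.

Assumption K.2 covers least squares with conditionally sub-exponential errors and the logit likelihood. It also covers quantile regression when the conditional density is bounded above, and bounded below near the quantile.

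A constant is called *admissible* if it depends only on $(s,q,L,\Delta)$ and, when $L<\infty$, is at most $(2\Delta)^c$ with $c=c(s,q,L)$. Admissible constants do not depend on $n$, $d$, the number of nodes or the grid. Taking $L=\infty$ makes them free of the depth as well.

## 3 Theoretical Results

### 3.1 Convergence Rates

**Theorem 1 (Approximation Error):** Under K.3, there are $\pi_n\theta_0\in\mathcal K_n$ and an admissible $C$ with

$$
\|\pi_n\theta_0-\theta_0\|_\infty\le C\big(N_n^{-1}+G_n^{1/2-s}\big).
$$

To handle dependent data, we use nets that serve all designs at once. Let $H(\epsilon,\mathcal G)$ be the logarithm of the smallest size of a set $\mathcal N$ of bounded Borel functions with the following property: for every $g\in\mathcal G$ and every probability measure $Q$, some $\bar g\in\mathcal N$ has $\|g-\bar g\|_{L_2(Q)}\le\epsilon$. The element $\bar g$ may depend on $Q$, but $\mathcal N$ may not.

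**Theorem 2 (Architecture-Free Entropy Bound):** For $0\le q<1$ and $1\le L\le\infty$, there is an admissible $C$ such that

$$
H(\epsilon,\mathcal F_{q,L}(\Delta))\le C\Big(\epsilon^{-1/s}+\epsilon^{-2q/(2-q)}\log(ed)\Big),\qquad0<\epsilon\le1 .
$$

For fixed $d$, the union of the Group Lasso balls over all architectures therefore has the same entropy order as one univariate Sobolev ball.

**Theorem 3 (Estimation Error):** Assume K.2, K.3 and (4). Under K.1(a) or K.1(c),

$$
E\|\hat\theta_n-\theta_0\|^2\le C\left[n^{-2s/(2s+1)}+\Big(\frac{\log(ed)}n\Big)^{1-q/2}\right].
$$

Under K.1(b),

$$
E\|\hat\theta_n-\theta_0\|^2\le C\min_{1\le k\le n}\Big\{\delta^2_{\lfloor n/k\rfloor}+\beta(k)\log\frac e{\beta(k)}\Big\}.
$$

Here $C$ depends only on $(s,q,L,\Delta,\Lambda)$ and on $m$ or $\sum_j\varphi(j)^{1/2}$. For $L<\infty$ it is bounded by a polynomial in $\Delta$ and $\Lambda$.

**Corollary 1 (The Semiparametric Threshold):** Under the conditions of Theorem 3:

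(i) If K.1(a) or K.1(c) holds and $\log d=o(n^{(1-q)/(2-q)})$, then $\|\hat\theta_n-\theta_0\|=o_P(n^{-1/4})$.

(ii) Let $d$ be polynomial in $n$, let $\beta(j)=O(j^{-\xi})$ with $\xi>0$, and put $\varrho=\min\{2s/(2s+1),1-q/2\}$. If $1/\xi+1/\varrho<2$, then $\|\hat\theta_n-\theta_0\|=O_P(n^{-1/4-\eta})$ for some $\eta>0$. For $L<\infty$, this remains true when $\Delta$ and $\Lambda$ grow like a sufficiently small power of $n$.

In Example 1, part (ii) allows $s_0\max_i|\mathcal J_i|$ to grow polynomially and requires $\xi>2s/(2s-1)$. Abdurahman (2026) assumes $s_0=O(\log n)$ and $\xi>2$.

### 3.2 Double/Debiased Machine Learning

Consider i.i.d. data from the partially linear model $Y=\vartheta_0T+g_0(X)+e$ with $E[e\mid T,X]=0$. Suppose that $E[Y\mid X]$ and $E[T\mid X]$ satisfy K.2 and K.3 for least squares, and that $\log d=o(n^{(1-q)/(2-q)})$. By Corollary 1, their sieve estimates are uniformly bounded and have errors $o_P(n^{-1/4})$. These are the nuisance requirements of Theorem 4.1 in Chernozhukov et al. (2018). Under that theorem's moment and non-degeneracy conditions, the cross-fitted partialling-out estimator of $\vartheta_0$ is therefore $\sqrt n$-consistent and asymptotically normal, even when both nuisance functions are dense networks.

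## 4 Lower Bounds

Let $Y_t=\theta_0(X_t)+e_t$ with i.i.d. uniform $X_t$ and independent $N(0,1)$ errors. Call $\eta_n^2$ a *lower rate* for a class if there is $c>0$ such that, for all large $n$, every estimator $\tilde\theta$ has $P(\|\tilde\theta-\theta_0\|^2\ge c\eta_n^2)\ge1/2$ for some $\theta_0$ in the class.

**Theorem 4 (Sharpness):**

(i) Let $0\le q\le1$, $\zeta>q/2$ and $n^\zeta\le d\le e^n$. Then $\delta_n^2$ is a lower rate for $\mathcal F_{q,1}(1)$. Its first term is a lower rate for every $d$.

(ii) Let $d=2$ and $\gamma>1$. Consider the networks $\sum_i\Phi_i(\psi_{i1}(x_1)+\psi_{i2}(x_2))$ with $\sum_i|\Phi_i|_s\le1$ and $\sum_{i,j}|\psi_{ij}|_s^\gamma\le1$. This class has the lower rate $n^{-1+1/\lambda}$, where

$$
\lambda=s+\tfrac32+\frac{s-1/2}{\gamma}<2s+1 .
$$

Part (i) is essentially the additive lower bound of Yuan and Zhou (2016), and we include a short proof. It shows that (1) is the minimax rate for every $L$ and fixed $\Delta$. It also shows that $o_P(n^{-1/4})$ cannot hold uniformly when $q=1$ and $d\ge n$. Part (ii) shows that the Group Lasso exponent is the largest one giving the univariate rate at all widths.

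## 5 Conclusion

Under a Sobolev-weighted Group Lasso constraint, KANs of arbitrary architecture have the minimax rate of additive models. Sparsity is needed only among the covariates, and there only approximately.

The results concern an approximate global maximizer with $(s,q,\Delta)$ given, and they do not supply an efficient algorithm. We do not claim that the dependence on $\Delta$, or the bound under $\beta$-mixing, is optimal.

## A Appendix

In A.1 and A.2, $C$ denotes an admissible constant that may change from line to line.

### A.1 Proof of Theorem 1

Let $w_i$ be the total norm of the edges entering node $i$, so that $|u_i|\le w_i$ and $\sum_iw_i\le\Delta$. Induction along the graph gives, for nonnegative numbers $e_i$,

$$
e_i\le\eta+\lambda w_i\max_{h\to i}e_h\ \text{ for all } i\quad\Longrightarrow\quad \max_ie_i\le\eta\min\{e^{\lambda\Delta},(1+\lambda\Delta)^L\}. \tag{5}
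$$

Indeed, $e_i/\eta$ is at most the largest product of factors $1+\lambda w_h$ along a path ending at $i$.

*Pruning.* Replace by zero every node with $w_i\le\Delta/N_n$, except the output. By (5), the output changes by at most $C/N_n$. Merge the replaced nodes into one node with no incoming edges, and add up parallel edges. At most $N_n+1$ nodes remain, and $R$, the $a_j$ and the depth do not increase.

*Splines.* Multiply an edge $\phi$ by a smooth cutoff equal to one on $[-\Delta,\Delta]$ and supported in $[-\Delta-1,\Delta+1]$, and call the result $f$. Let $If$ be its spline quasi-interpolant. The operator $I$ is local, is bounded in sup norm, and reproduces polynomials of degree $s$ (DeVore and Lorentz, 1993, Chapter 5).

On a knot interval $J$, let $P$ be a Taylor polynomial of $f$ of degree $s-1$. Taylor's formula gives

$$
\|(f-P)^{(k)}\|_{L_\infty(\tilde J)}\le cG_n^{k-s+1/2}\|f^{(s)}\|_{L_2(\tilde J)},\qquad k<s,
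$$

where $\tilde J$ is the union of the $2s+1$ knot intervals centered at $J$ and $c=c(s)$. By Markov's polynomial inequality, $If-P=I(f-P)$ obeys a bound of the same form on $J$ for all $k\le s$. Hence $|If-\phi|\le cG_n^{1/2-s}|\phi|_s$ on $[-\Delta,\Delta]$, and summing squares over $J$ gives $|If|_s\le c_s|\phi|_s$.

Replacing all edges in this way yields a member of $\mathcal K_n$. Apply (5) with $\lambda=c_s$ and $\eta=c\Delta G_n^{1/2-s}$. ∎

### A.2 Proof of Theorem 2

Assume $0<q<1$ until the last step. Put

$$
\alpha_q=\frac1q-1,\quad \alpha=\min\{s-\tfrac12,\alpha_q\},\quad p=\frac1{\alpha+1/2},\quad\bar q=\frac1{\alpha+1},\quad r=s-1 .
$$

Then $1/s\le p<2$ and $p/\bar q=1+p/2$. Write $[\mathcal G]=\sup_{\epsilon>0}\epsilon^pH(\epsilon,\mathcal G)$. We have $[\lambda\mathcal G]=\lambda^p[\mathcal G]$ and $[\mathcal G+\mathcal G']\le2^p([\mathcal G]+[\mathcal G'])$. Nets for classes bounded by one are always clipped to $[-1,1]$. Hölder's inequality gives

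$$
\|(c_ib_i^\nu)_i\|_{\bar q}\le\|c\|_1\|b\|_1^\nu\qquad(\nu\ge\alpha,\ b_i\ge0). \tag{6}
$$

If $|\phi|_s\le1$, $b\ge0$ and $|v|\le1$, Taylor's formula and a change of variables give

$$
\phi(bv)=\sum_{k=0}^rc_kb^kv^k+b^{s-1/2}S(v),\qquad|c_k|\le1,\quad S\in\mathcal S. \tag{7}
$$

Here $\mathcal S$ is the set of functions on $[-1,1]$ with $S^{(k)}(0)=0$ for $k\le r$ and $\|S^{(s)}\|_2\le1$. Its members are bounded by one and 1-Lipschitz. Bounded subsets of $W_2^s[-1,1]$, such as $\mathcal S$, have sup-norm entropy $O(\epsilon^{-1/s})$ (Birman and Solomyak, 1967).

Let $\mathcal P_m$ be the piecewise polynomials of degree at most $r$ on $m$ equal subintervals of $[-1,1]$. Applying (7) around each midpoint shows that

$$
v\mapsto\phi(bv)\ \text{ is uniformly within }(b/m)^{s-1/2}\text{ of }\mathcal P_m. \tag{8}
$$

**Normal form.** Let $D=2\Delta^{1/q}$. A *system* consists of:

- numbers $\omega_1\ge\dots\ge\omega_d\ge0$ with sum at most one;
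- a finite directed acyclic graph of depth at most $L$;
- node weights $b_i\ge0$ with sum at most $D$;
- functions $v_i\in B(\{h:h\to i\})$.

Here, for a set $I$ of nodes,

$$
B(I)=\Big\{\sum_j\omega_j^{\alpha_q}\psi_j(x_j)+\sum_{i\in I}\phi_i(b_iv_i):\ \sum_j|\psi_j|_s+\sum_i|\phi_i|_s\le1\Big\}.
$$

Write $B$ when $I$ contains all nodes. These sets are convex, symmetric and bounded by one. Note that $\omega_j\le1/j$.

Call a network *ordered* if $a_1\ge\dots\ge a_d$. An ordered network satisfying (2) yields a system with $u_i=b_iv_i$, by taking

$$
\omega_j=a_j^q/\Delta,\qquad b_i=\sum_{j:a_j>0}\omega_j^{-\alpha_q}|\psi_{ij}|_s+\sum_h|\phi_{ih}|_s .
$$

Indeed, $\sum_ib_i\le\Delta^{\alpha_q}\sum_ja_j^q+\Delta\le D$. Its output therefore lies in $DB$. We bound the entropy of the union of all sets $B$ through four lemmas.

**Lemma A.1 (Hulls):** Let $\mathcal T$ be a class bounded by one. The class $\mathcal H$ of finite sums $\sum_i\lambda_ig_i$ with $g_i\in\mathcal T$ and $\|\lambda\|_{\bar q}\le1$ satisfies $[\mathcal H]\le C(1+[\mathcal T])$.

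*Proof.* Put $A=1+[\mathcal T]$ and let $\epsilon<1$. Fix $2^{-l}$-nets $\mathcal N_l$ of $\mathcal T$ with $\mathcal N_0=\{0\}$ and $\log|\mathcal N_l|\le A2^{lp}$. Given $Q$ and a member of $\mathcal H$, telescoping approximates it within $\epsilon/2$ by a finite sum $\sum_{i}\sum_{l\ge1}\lambda_iz_{il}$. Here $z_{il}\in\mathcal N_l-\mathcal N_{l-1}$ and $\|z_{il}\|_{L_2(Q)}\le3\cdot2^{-l}$.

For $\eta>0$, let $\eta_l=\eta2^{l(1+p/2)}$ and $y_{il}=|\lambda_i|/\eta_l$. Round each $\lambda_i/\eta_l$ to an adjacent integer $J_{il}$, independently and without bias. Both $\operatorname{Var}J_{il}$ and $P(J_{il}\ne0)$ are at most $\min(1,y_{il})$, and $E|J_{il}|=y_{il}$. Splitting the sum over $l$ at $y_{il}=1$ into two geometric series, and using $p<2$, gives

$$
\sum_{i,l}2^{lp}\min(1,y_{il})\le C\sum_i(|\lambda_i|/\eta)^{\bar q}\le C\eta^{-\bar q}.
$$

Since $4^{-l}\eta_l^2=\eta^22^{lp}$, replacing $\lambda_i$ by $\eta_lJ_{il}$ causes an expected squared $L_2(Q)$ error of at most $C\eta^{2-\bar q}$.

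A term with $J_{il}\neq0$ can be written in a prefix-free code with $C(A2^{lp}+\log(1+|J_{il}|))$ bits. Also $E\log(1+|J_{il}|)\le y_{il}^{\bar q}/\bar q$, and $\sum_{i,l}y_{il}^{\bar q}\le C\eta^{-\bar q}$. The expected total length is therefore at most $CA\eta^{-\bar q}$.

By Markov's inequality, some outcome has squared error and length at most three times these bounds. Take $\eta=(\epsilon/C)^{1+p/2}$. The rounding error is then at most $\epsilon/2$ and the length at most $CA\epsilon^{-p}$. The set of sums with such codes does not depend on $Q$. ∎

The next lemma loses a little in the exponent, but it holds in sup norm and covers products. Let $B^*$ be the symmetric convex hull of all products of $r$ members of $B\cup\{1\}$.

**Lemma A.2 (Coarse Approximation):** Suppose $\alpha>2$, and put $\sigma=\alpha-1/4$. For $0<\epsilon\le1$, in sup norm:

(i) each $B^*$ lies within $\epsilon$ of a linear space of dimension at most $C\epsilon^{-1/\sigma}$;

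(ii) the union of $B^*$ over all systems has an $\epsilon$-net of log-cardinality at most $C\epsilon^{-1/\sigma}$.

*Proof.* Define $\kappa$ by $1/\sigma=1/\alpha+5\kappa$, so that $0<2\kappa\le1/\alpha$. Put $\Gamma=2D$ and $\epsilon_l=\Gamma^{-l}$. For a given system, define recursively

$$
\rho_i^-=\max\{3,\max_{h\to i}\rho_h\},\qquad\rho_i=(1+2\Gamma b_i)\rho_i^- .
$$

All these numbers are at most the admissible constant $\rho=3\min\{e^{2\Gamma D},(1+2\Gamma D)^L\}$. We construct spaces $V_0\subset V_1\subset\cdots$ such that, whenever $|\phi|_s\le1$,

$$
\operatorname{dist}(\omega_j^{\alpha_q}\phi(x_j),V_l)\le\epsilon_l,\qquad\operatorname{dist}(\phi(b_iv_i),V_l)\le\rho_i\epsilon_l\qquad\text{for all }i,j. \tag{9}
$$

The constant functions serve as $V_0$.

*Step 1: two consequences of (9).* By convexity, $B$ is within $\rho\epsilon_l$ of $V_l$, and $v_i$ is within $\rho_i^-\epsilon_l$. For every possible pair $(l,V_l)$, fix an $\epsilon_l$-net of the ball of radius two in $V_l$, of log-cardinality at most $\dim V_l\cdot\log(5/\epsilon_l)$. Clipping a suitable net point gives $\bar v_{i,l}$ with

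$$
|\bar v_{i,l}|\le1,\qquad\|v_i-\bar v_{i,l}\|_\infty\le2\rho_i^-\epsilon_l .
$$

Next suppose (9) holds through level $k$. Let $W_k$ be the span of the products $V_{l_1}\cdots V_{l_r}$ with $l_1+\dots+l_r\le k$. By telescoping, every member of $B\cup\{1\}$ equals $z_0+\dots+z_{k+1}$, where $z_l\in V_l$ for $l\le k$ and $\|z_l\|_\infty\le2\rho\Gamma\epsilon_l$ for $l\le k+1$. Expand a product of $r$ such sums and discard the terms whose indices add to more than $k$. This gives

$$
\sup_{g\in B^*}\operatorname{dist}(g,W_k)\le(2\rho\Gamma(k+2))^r\epsilon_{k+1}. \tag{10}
$$

*Step 2: construction of $V_l$ for $l\ge1$.* Put

$$
k(l)=\lfloor(1-\kappa)l\rfloor\le l-1,\qquad\tau_l=\frac{\epsilon_l^\kappa}{r(2\rho\Gamma(l+1))^r},\qquad m_i=\lceil b_i\epsilon_l^{-1/\alpha}\rceil .
$$

Let $V_l$ be the sum of $V_{l-1}$, $W_{k(l)}$ and the following spaces.

*Covariates.* For $j\le\min(d,\epsilon_l^{-1/\alpha})$, include $\mathcal P_m\circ x_j$ with $m=\lceil\epsilon_l^{-1/\alpha}/j\rceil$. Since $\omega_j^{\alpha_q}\le j^{-\alpha}$, the first half of (9) follows from (8) for these $j$, and is trivial for the others.

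*Large nodes, $b_i>\tau_l$.* Set $l_i=l-1$ and include $\mathcal P_{m_i}\circ\bar v_{i,l_i}$. By (8), the error is at most $\epsilon_l+2b_i\rho_i^-\epsilon_{l-1}\le\rho_i\epsilon_l$.

*Small nodes, $b_i\le\tau_l$.* By (10) and the choice of $\tau_l$, the polynomial part of (7), evaluated at $v_i$, is within $\epsilon_l$ of $W_{k(l)}$. The remainder is bounded by $b_i^\alpha$ and is $b_i^\alpha$-Lipschitz in $v_i$. If $b_i^\alpha\le\epsilon_l$, discard it. Otherwise let $l_i$ be the least index with $2\rho b_i^\alpha\epsilon_{l_i}\le\epsilon_l$. From $2\rho\Gamma b_i^\alpha\le1$ and minimality,

$$
1\le l_i\le l-1,\qquad\epsilon_{l_i}^{-1}\le2\rho\Gamma b_i^\alpha/\epsilon_l. \tag{11}
$$

Include $\mathcal P_{m_i}\circ\bar v_{i,l_i}$, which by (8) approximates the remainder within $2\epsilon_l$. In both cases the total error is at most $3\epsilon_l\le\rho_i\epsilon_l$. This proves (9).

*Step 3: dimensions.* There are at most $D/\tau_l\le C\epsilon_l^{-2\kappa}$ large nodes, and each included small node has $m_i\le2b_i\epsilon_l^{-1/\alpha}$. So the included nodes have $\sum_im_i\le C\epsilon_l^{-1/\alpha}$. The covariate spaces have total dimension at most $C\epsilon_l^{-p_0}$, where $p_0=1/\alpha+\kappa$. Because the $W_k$ are nested, $M_l=\dim V_l$ satisfies $M_0=1$ and

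$$
M_l\le C\epsilon_l^{-p_0}+(l+1)^r\max_{l_1+\dots+l_r\le(1-\kappa)l}M_{l_1}\cdots M_{l_r}. \tag{12}
$$

Bound this $C$ by $\Gamma^c$, where $c$ is free of $\Delta$ if $L<\infty$. Induction gives $M_l\le\Gamma^{Pl}$ with $P=\max\{c+p_0+1,(r+1)/\kappa\}$.

Now any bound $M_l\le C\epsilon_l^{-P}$ with $P\ge p_0$, inserted in (12), gives a bound of the same form with exponent $\max\{p_0,(1-\kappa/2)P\}$. After a number of repetitions depending only on $c,s,q$, we obtain $M_l\le C\epsilon_l^{-p_0}$ with $C$ admissible.

*Step 4: counting the spaces.* Given $V_0,\dots,V_{l-1}$, the space $V_l$ is determined by the list of triples $(m_i,l_i,\bar v_{i,l_i})$. One triple needs at most $m_i+C\epsilon_{l_i}^{-p_0-\kappa}$ bits. The large nodes together need at most $C\epsilon_l^{-p_0-3\kappa}$ bits. For a small node, (11) and $\alpha p_0\ge1$ give

$$
\epsilon_{l_i}^{-p_0-\kappa}\le Cb_i\epsilon_l^{-p_0-\kappa},
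$$

and $\sum_ib_i\le D$. Summing over levels, $(V_0,\dots,V_l)$ takes at most $\exp(C\epsilon_l^{-1/\alpha-4\kappa})$ values as the system varies.

Finally, take the least $k$ for which the right side of (10) is at most $\epsilon/2$. Then $\epsilon_k^{-1}\le C\epsilon^{-1}\log^r(e/\epsilon)$ and $\dim W_k\le C(k+1)^r\epsilon_k^{-p_0}$. This proves (i). For (ii), take an $\epsilon/2$-net of the ball of radius two in every possible $W_k$. The remaining $\kappa$ in $1/\sigma$ absorbs the logarithms. ∎

In the next two lemmas, $\mathfrak B$ is any family of sets $B$ arising from systems, and $A=1+[\bigcup\mathfrak B]$. It is essential that the bounds are linear in $A$.

**Lemma A.3 (Power Sums):** Suppose $\alpha>2$, $2\le k\le r$, and $K$ is a power of two. Let $\mathcal Q_{K,k}$ consist of the sums $\sum_{i\le2K}c_iv_i^k$ with $\|c\|_1\le1$ and all $v_i$ in one $B\in\mathfrak B$. Then $[\mathcal Q_{K,k}]\le CAK^{3p/2}$.

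*Proof.* Let $\epsilon\le1$ and $y=\epsilon^{-1/(2\sigma)}$. Since $\sigma=1/p-3/4$ and $p<2/5$,

$$
K^{3p/2}\epsilon^{-p}=K^{3p/2}y^{2-3p/2}\ge y\min(K,y). \tag{13}
$$

If $y\le K$, Lemma A.2(ii) gives entropy at most $Cy^2$, which suffices.

Let $y>K$. Choose $\bar v_i$ from the clipped sup-norm $\sqrt\epsilon$-net of Lemma A.2(ii). There are at most $\exp(CKy)$ tuples $\bar v$, and uniformly

$$
\sum_ic_iv_i^k=(1-k)\sum_ic_i\bar v_i^k+k\sum_ic_i\bar v_i^{k-1}v_i+O(\epsilon).
$$

Given $\bar v$, covering the first sum costs entropy $CK\log(3/\epsilon)\le CKy$. Both costs are acceptable by (13). It remains to cover the second sum for fixed $\bar v$.

Fix one system that produces $\bar v$. Since $\sqrt\epsilon\le K^{-\sigma}$, Lemma A.2(i) supplies, for $m=1,2,4,\dots,K$, a space $E_m$ of dimension at most $Cm$ within $Cm^{-\sigma}$ of every $\bar v_i^{k-1}$. Let $E_{2K}$ be the span of these functions, and let $E_{1/2}=\{0\}$.

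By Auerbach's lemma, $E_m+E_{m/2}$ has a basis $(e_{m\nu})_\nu$ whose elements and coordinate functionals all have norm one. Telescoping gives

$$
\bar v_i^{k-1}=\sum_{m,\nu}Cm^{-\sigma}\gamma_{im\nu}e_{m\nu},\qquad|\gamma_{im\nu}|\le1 .
$$

These choices depend only on $\bar v$. For any $B\in\mathfrak B$ and $v_i\in B$, therefore,

$$
\sum_ic_i\bar v_i^{k-1}v_i=\sum_{m,\nu}Cm^{-\sigma}e_{m\nu}\tilde v_{m\nu},\qquad\tilde v_{m\nu}=\sum_ic_i\gamma_{im\nu}v_i\in B,
$$

where the last inclusion uses convexity and symmetry.

The coefficients have $\ell_{\bar q}$ quasi-norm at most $CK^{1/\bar q-\sigma}=CK^{5/4}$. The class $\mathcal T$ of products $e_{m\nu}v$ with $v\in\bigcup\mathfrak B$ has $[\mathcal T]\le A+\log(CK)$. By Lemma A.1, the second sum costs entropy at most

$$
C(A+\log(CK))K^{5p/4}\epsilon^{-p}\le CAK^{3p/2}\epsilon^{-p}.
$$

The total error is $O(\epsilon)$, and rescaling $\epsilon$ finishes the proof. ∎

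**Lemma A.4 (One Stage):** For $0<\tau\le D$, let $\mathcal G(\mathfrak B,\tau)$ consist of the finite sums $\sum_i\phi_i(b_iv_i)$ with $\sum_i|\phi_i|_s\le1$, $\sum_ib_i\le\tau$ and all $v_i$ in one $B\in\mathfrak B$. Then

$$
[\mathcal G(\mathfrak B,\tau)]\le C+CA\tau^{p\min(1,\alpha)}.
$$

*Proof.* Expand each term by (7) and group by degree. Degree zero gives a constant in $[-1,1]$, contributing $C$. Degree one gives a member of $\tau B$, contributing at most $A\tau^p$.

The classes $\{S(v):S\in\mathcal S,\ v\in\bigcup\mathfrak B\}$ and $\{v^k:v\in\bigcup\mathfrak B\}$ have $[\,\cdot\,]\le CA$, by Lipschitz continuity and $p\ge1/s$. By (6) and Lemma A.1, the remainders contribute at most $CA\tau^{(s-1/2)p}$, and each degree $k\ge\alpha$ at most $CA\tau^{kp}$.

For $2\le k<\alpha$, split the indices according to $\tau/(2K)<b_i\le\tau/K$, for $K=1,2,4,\dots$. Each group has at most $2K$ members, so its sum lies in $(\tau/K)^k\mathcal Q_{K,k}$. Cover it to accuracy $\epsilon K^{-1/4}/7$; for large $K$ the zero function does this. These accuracies sum to less than $\epsilon$. By Lemma A.3, the total entropy is at most

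$$
CA\tau^{kp}\epsilon^{-p}\sum_KK^{(7/4-k)p}\le CA\tau^{kp}\epsilon^{-p}.
$$

Adding the contributions and using $\tau\le D$ proves the lemma. ∎

**Completion of the proof.**

*Step 1: systems without nodes.* Let $\mathcal T$ consist of the functions $j^{-(\alpha_q-\alpha)}\psi(x_j)$ with $j\le d$ and $|\psi|_s\le1$. Since $\omega_j^{\alpha_q}\le\omega_j^\alpha j^{-(\alpha_q-\alpha)}$, inequality (6) places every $B(\emptyset)$ in the hull of $\mathcal T$ from Lemma A.1.

If $\alpha_q>\alpha$, only indices $j\le\epsilon^{-1/(\alpha_q-\alpha)}$ matter at accuracy $\epsilon$, so $[\mathcal T]\le C$. If $\alpha_q=\alpha$, then $[\mathcal T]\le C\log(ed)$. The same bounds therefore hold for $A_0=1+[\bigcup B(\emptyset)]$.

*Step 2: arbitrary graphs.* Fix $N$ and $0<\tau\le D$, and consider systems with at most $N$ nodes. Partition the nodes into successive stages so that no arrow points to an earlier stage. Call a stage *flat* if it contains no arrows, and *light* if its weights sum to at most $\tau$.

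Let $\mathfrak B_h$ collect the sets $B$ of systems with at most $h$ stages, each flat or light. Put $A_h=1+[\bigcup\mathfrak B_h]$. Separating the last stage gives

$$
\bigcup\mathfrak B_h\subset\bigcup\mathfrak B_{h-1}+\mathcal G(\mathfrak B_{h-1},D)+\mathcal G(\mathfrak B_h,\tau).
$$

By Lemma A.4, with $C$ independent of $N$, $h$ and $\tau$,

$$
A_h\le CA_{h-1}+C\tau^{p\min(1,\alpha)}A_h. \tag{14}
$$

If only flat stages are allowed, the last term is absent. This settles $L<\infty$, where $L$ flat stages suffice. It also shows that every $A_h$ is finite, because $N$ flat stages always suffice.

For $L=\infty$, choose $\tau$ so that the last coefficient in (14) is at most $1/2$. Then $A_h\le2CA_{h-1}$. Traverse the nodes in topological order, alternating a maximal light stage with a single node, which is a flat stage. Each such pair has weight above $\tau$, so at most $2D/\tau+1$ stages are needed.

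In both cases $[\bigcup B]\le CA_0$, uniformly in $N$. Pruning as in A.1 approximates the output of an ordered network within $\epsilon$ using a number of nodes that depends only on $\epsilon$ and $\Delta$. The pruned network is a system with the original $\omega_j$. Hence the outputs of all ordered networks in $\mathcal F_{q,L}(\Delta)$ have entropy at most

$$
C\epsilon^{-1/s}\quad\text{if }\alpha_q>\alpha,\qquad\qquad C\epsilon^{-2q/(2-q)}\log(ed)\quad\text{if }\alpha_q=\alpha. \tag{15}
$$

*Step 3: selecting covariates.* Fix $Q$, a network satisfying (2), and $\eta>0$. Independently keep covariate $j$ with probability $\pi_j=\min(1,a_j/\eta)$. Divide its outgoing edges by $\pi_j$ if it is kept, and delete them otherwise. For the new network, the expected number of covariates is at most $\Delta\eta^{-q}$, and

$$
ER'\le\Delta,\qquad E\sum_j(a_j')^q=\sum_j\pi_j^{1-q}a_j^q\le\Delta .
$$

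At each node and each $x$, the change in $\sum_j\psi_{ij}(x_j)$ has mean zero and variance at most $\eta\sum_{a_j<\eta}a_j\le\Delta\eta^{2-q}$. Apply (5) to the root mean square errors, taken over both $Q$ and the randomization. The output has expected squared $L_2(Q)$ error at most $C\eta^{2-q}$.

By Markov's inequality, some outcome keeps all four quantities within five times these bounds. Take $\eta=(\epsilon/C)^{2/(2-q)}$. We obtain a member of $\mathcal F_{q,L}(5\Delta)$ within $\epsilon/2$ of the original output that uses at most $J=C\epsilon^{-2q/(2-q)}$ covariates. There are at most $(d+1)^J$ ordered lists of that many covariates. For each list, take an $\epsilon/2$-net given by (15). Their union does not depend on $Q$ and has the asserted size.

*Step 4: the case $q=0$.* At most $\Delta$ covariates are used, so Hölder's inequality gives $\sum_ja_j^{q'}\le\Delta$ for $q'=1/(s+1)$. As $\alpha_{q'}=s>s-1/2$, the first bound in (15) applies to each of at most $(d+1)^\Delta$ ordered lists. ∎

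### A.3 Proofs of Theorem 3 and Corollary 1

Constants may now depend on the quantities listed in Theorem 3. Let $P$ be the law of $Z_t$, $P_n$ the empirical measure, and $\nu_n=P_n-P$. Put

$$
f_g(z)=\ell(z,g(x))-\ell(z,\theta_0(x)),\qquad S_n=\sup_{\theta\in\mathcal K_n}\Big\{\nu_nf_\theta-\frac{\|\theta-\theta_0\|^2}{2\Lambda}\Big\}.
$$

By K.2(b) and (3), $\|\hat\theta_n-\theta_0\|^2/(2\Lambda)\le S_n-P_nf_{\pi_n\theta_0}+\delta_n^2$. By K.2(b), Theorem 1 and (4), $-Pf_{\pi_n\theta_0}\le C/n$. It therefore suffices to bound $ES_n$.

*Independent or uniformly mixing data.* We show $ES_n\le C\delta^2$, where $\delta=\delta_n$. This is immediate from $|f_\theta|\le2\bar\Delta U$ if $\delta>1$, so assume $\delta\le1$.

For a fixed $f$ with $|f|\le T$ and for $x\ge1$, with probability at least $1-2e^{-x}$,

$$
|\nu_nf|\le C\big(\sqrt{xPf^2/n}+Tx/n\big). \tag{16}
$$

For i.i.d. data this is Bernstein's inequality. Under K.1(c) it is Theorem 3 of Samson (2000), applied to $f-Pf$, together with the covariance bound $|\operatorname{Cov}(f(Z_0),f(Z_j))|\le2\varphi(j)^{1/2}Pf^2$. With the same probability, for a fixed $g$ with $|g|\le\bar\Delta$,

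$$
|\nu_nf_g|\le C\big(\|g-\theta_0\|\sqrt{x/n}+x/n\big). \tag{17}
$$

Under K.1(c) this follows from (16). For i.i.d. data it follows from Bernstein's inequality and the moment bounds $P|f_g|^k\le2\,k!\Lambda^k(2\bar\Delta)^{k-2}\|g-\theta_0\|^2$.

Let $\bar p=\max\{1/s,2q/(2-q)\}<2$. Theorem 2 gives $2^{-k}\delta$-nets $\mathcal N_k$ of $\mathcal F_{q,L}(\bar\Delta)$, clipped to $[-\bar\Delta,\bar\Delta]$, with $\log|\mathcal N_k|\le C2^{k\bar p}n\delta^2$. For $y\ge1$ and a large constant $C'$, put

$$
T_k=2^{-k(1+\bar p/2)},\qquad x_k=C'y2^{k\bar p}n\delta^2 .
$$

Apply (17) with $x_0$ to all $g\in\mathcal N_0$. For $k\ge1$, apply (16) with $x_k$ to all functions $F\mathbf 1\{|F|\le T_k\}$, where $F=f_g-f_{g'}$, $g\in\mathcal N_k$ and $g'\in\mathcal N_{k-1}$. Since $n\delta^2\ge1$, the total failure probability is at most $Ce^{-y}$. So all these inequalities hold with a random $y=\Upsilon\ge1$ satisfying $E\Upsilon^2\le C$.

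Let $M=(P_n+P)(1+U^2)$, so that $EM\le C$. Let $Q$ be the $X$-marginal of the probability measure $M^{-1}(1+U^2)(P_n+P)$. The nets are deterministic and serve this random $Q$ as well.

For $\theta\in\mathcal K_n$, choose $g_k\in\mathcal N_k$ within $2^{-k}\delta$ of $\theta$ in $L_2(Q)$, and put $F_k=f_{g_k}-f_{g_{k-1}}$. Then

$$
\nu_nf_\theta=\nu_nf_{g_0}+\sum_{k\ge1}\nu_nF_k,\qquad(P_n+P)F_k^2\le9M4^{-k}\delta^2,\qquad\|g_0-\theta\|\le\sqrt M\delta .
$$

Truncation changes $\nu_nF_k$ by at most $(P_n+P)F_k^2/T_k$. Together with (16), this gives

$$
|\nu_nF_k|\le C(\Upsilon\sqrt M+M)\,\delta^2\,2^{-k(1-\bar p/2)} .
$$

Summing over $k$ and using (17),

$$
|\nu_nf_\theta|\le C\Upsilon\delta\|\theta-\theta_0\|+C(\Upsilon^2+M)\delta^2 .
$$

Hence $S_n\le C(\Upsilon^2+M)\delta^2$, and $ES_n\le C\delta^2$.

*$\beta$-mixing data.* Split the sample into its $k$ residue classes modulo $k$, each of size at least $\lfloor n/k\rfloor$. Since $S_n$ is convex in $P_n$, it is at most a weighted average of the corresponding suprema for these subsamples.

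By Berbee's (1979) coupling, each subsample has an i.i.d. counterpart $(Z_t^*)$ with law $P$ and $\Pr(Z_t\ne Z_t^*)\le\beta(k)$. Passing to it changes the supremum by at most the average of $2\bar\Delta(U(Z_t)+U(Z_t^*))\mathbf 1\{Z_t\ne Z_t^*\}$. By Jensen's inequality and K.2(a), this has expectation at most $C\beta(k)\log(e/\beta(k))$.

The i.i.d. bound used only that $\mathcal K_n\subset\mathcal F_{q,L}(\bar\Delta)$, so it applies to each counterpart. This proves the bound under K.1(b). For $m$-dependent data take $k=m+1$; the case $n\le m$ is trivial. ∎

*Proof of Corollary 1.* In (i), $\delta_n^2=o(n^{-1/2})$. In (ii), take $k=\lceil n^{\varrho/(\varrho+\xi)}\rceil$. The risk is then at most $Cn^{-\varrho\xi/(\varrho+\xi)}\log n$, and $\varrho\xi/(\varrho+\xi)>1/2$. The final assertion follows from the polynomial dependence of $C$ on $\Delta$ and $\Lambda$. ∎

### A.4 Proof of Theorem 4

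We use two standard facts (Tsybakov, 2009, Chapter 2). First, by Fano's inequality, $\eta^2$ is a lower rate if the class contains $M\ge8$ functions that are $\eta$-separated and satisfy $n\cdot\mathrm{diam}^2\le(\log M)/3$. Second, for $J\ge8$, the cube $\{\pm1\}^J$ contains at least $2^{J/8}$ points at mutual Hamming distance at least $J/8$.

Consequently, $J/n$ is a lower rate if $J\to\infty$ and the class contains functions indexed by $\{\pm1\}^J$ whose squared distances are comparable to $a^2$ times the Hamming distance. Here $a=c/\sqrt n$ with $c$ small.

(i) Take $J=\lfloor n^{1/(2s+1)}\rfloor$ and the functions $a\sum_{k\le J}\varepsilon_k\cos(2\pi kx_1)$. After multiplication by a fixed cutoff, their norms are at most $CaJ^{s+1/2}\le1$. This gives the first term of $\delta_n^2$.

For the second term, form $K=\lfloor(n/\log d)^{q/2}\rfloor$ disjoint blocks of $m=\lfloor d/K\rfloor$ covariates. Then $\log m\asymp\log d$. Fix $\psi$ with $|\psi|_s=1$, $\int_0^1\psi=0$ and $\int_0^1\psi^2>0$. With $a'=c\sqrt{\log d/n}$, consider $a'\sum_{h\le K}\psi(x_{j_h})$, where $j_h$ lies in block $h$. These functions belong to $\mathcal F_{q,1}(1)$, because $Ka'\le K(a')^q\le1$.

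A greedy selection gives at least $(m/4)^{K/2}$ index vectors that differ pairwise in at least $K/2$ blocks. Their squared distances are of order $K(a')^2\asymp(\log d/n)^{1-q/2}$, and Fano's condition holds for small $c$.

(ii) Let $K=\lfloor n^{1/(2\lambda)}\rfloor$ and $b=c_1K^{-1/\gamma}$. For $h\le K$, take the hidden node $u_h=b(x_1+hx_2/K)$. Its two edges have extensions of norm at most $Cb$, so the inner constraint holds for small $c_1$. With a smooth cutoff $\chi$ equal to one on $[0,2]$, put

$$
\Phi_h(u)=a\chi(u/b)\sum_{k=K}^{2K-1}\varepsilon_{hk}\cos(2\pi ku/b).
$$

Orthogonality and rescaling give $|\Phi_h|_s\le Cab^{1/2-s}K^{s+1/2}$. Hence $\sum_h|\Phi_h|_s\le CaK^\lambda\le1$ for small $c$.

For real coefficients $c_{hk}$, integrating over $x_1$ first gives

$$
\Big\|\sum_{h,k}c_{hk}\cos\big(2\pi k(x_1+hx_2/K)\big)\Big\|^2=\frac12\sum_k\int_0^1\Big|\sum_hc_{hk}e^{2\pi\mathrm ikhx_2/K}\Big|^2dx_2 .
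$$

For fixed $k$, the exponentials are orthogonal over a period of length $K/k\in(1/2,1]$. The right side therefore lies between $\frac14\sum c_{hk}^2$ and $\sum c_{hk}^2$. The criterion above applies with $J=K^2$ and gives the lower rate $K^2/n\asymp n^{-1+1/\lambda}$. ∎
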